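# Throughput-Optimal Linear Allreduce on Full-Duplex Fabrics: A Forest Dichotomy for Computing Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Switches in accelerator networks can now compute on the data they carry. The usual optimality theorems for allreduce on such fabrics assume that different coordinates of the data are never mixed. We drop this assumption for full-duplex networks. If the switch-to-switch links form a forest, the optimal throughput of linear schedules, over any field, equals the undirected multicast rate. This rate is computable in polynomial time, and a coded reduce followed by a coded broadcast approaches it. If each switch has at most one switch neighbor, nonlinear codes over finite fields do no better.

The forest condition is exact. For every switch graph that contains a cycle, some choice of GPUs and bandwidths lets a linear schedule beat every reduce-then-broadcast schedule, however its two phases are coded. On an explicit family with $N\ge3$ GPUs, our schedules approach the optimal throughput, which exceeds that of reduce-then-broadcast by a factor of at least $8(N-1)/(7N-6)$.

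## 1 Introduction

Distributed training spends much of its time in allreduce, which gives every GPU the sum of all GPUs' vectors. For large vectors, the cost is set by link bandwidth. ForestColl [1] determined the optimal throughput of allgather on Eulerian topologies by matching a cut bound with a tree packing, and observed that computation in switches does not change this optimum. For allreduce, it proposed a linear program over reduce trees and broadcast trees, with no matching bound for other schedules.

Allreduce differs from allgather in two ways. Cuts do not give the right bound, and computation in switches does help. A switch that can form linear combinations can also mix different coordinates, or mix unfinished sums with finished ones. We therefore ask: *what is the optimal allreduce throughput with computing switches, and is it reached by reducing first and broadcasting afterwards?*

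The answer depends on the **switch graph**, the subgraph induced by the switches. For full-duplex topologies, we prove the following.

1. **Optimality:** If the switch graph is a forest, the optimal throughput of linear schedules equals the multicast rate $R^*$, which coded reduce-then-broadcast approaches (Theorem 3). GPUs may be linked to switches and to each other arbitrarily, so the network itself may have many cycles.
2. **Arbitrary codes:** If each switch is linked to at most one other switch, $R^*$ is optimal among all schedules over a finite field, even with vanishing error (Theorem 4).
3. **Sharpness:** Every graph with a cycle is the switch graph of a topology on which a linear schedule exceeds $R^*$ (Theorem 11). The gain comes from a general construction in which the two phases share the symbols on a cycle (Theorem 10). On an explicit family, the gain is at least $8/7-o(1)$ (Theorem 12).

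Thus *coded reduce-then-broadcast is optimal among linear schedules, on every topology with a given switch graph, if and only if that graph is a forest.* Our smallest example has three GPUs and three switches. Its optimal throughput is $4$, while reduce-then-broadcast cannot exceed $15/4$.

## 2 Background & Related Work

**Schedules without coding:** Ballan and Cohen [2] prove that trees are optimal on full-duplex networks with scheduler-chosen routes, when payloads are partial sums of one shard and switches only forward. Yang [3] allows switches to copy and merge. When all switches do both and slices do not interact, reduce-then-broadcast is optimal, and the optimum is a fractional Steiner tree packing, which is NP-hard to compute. Yang also shows that reduce-then-broadcast can fail when some switches only copy or only merge. In our examples, every switch has every capability. An appendix of [3] treats coding across slices separately; our comparisons are with the theorems of its main text.

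**Schedules with coding:** Zhou and Sun [4] allow arbitrary codes on networks without switches. They give a cut-set upper bound and a tree-packing lower bound, and ask whether either can be improved. For symmetric bandwidths, the switch-free case of Theorem 4 and Edmonds' branching theorem [5] show that their lower bound is tight. Coding across independent sessions has recently been shown to help in undirected networks [6, 7].

**Multicast:** The rate $R^*$ is the undirected multicast capacity of Li, Li and Lau [8]. Its worst-case advantage over Steiner tree packing is the integrality gap of the bidirected cut relaxation [9]. Linear multicast codes [10] compute sums when reversed [11], so the achievability of $R^*$ follows from known ideas. Formula $(\star)$ below is a form of the dual of Chakrabarty, Devanur and Vazirani [12], and of the secrecy formula of Csiszár and Narayan [13]. Our contribution is to determine when $R^*$ bounds allreduce.

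**Other borrowed ideas:** The nonlinear bound uses conditionally independent copies, as in Zhang and Yeung [14]. Our schedules use interference alignment [15] and the masked running sum of private summation [16]. The graphs in Theorem 12 are the multiway cut examples of Călinescu, Karloff and Rabani [17] and of Freund and Karloff [18].

## 3 Overview

**Technical Challenges:** A bottleneck for multicast is a family of overlapping cuts. To bound allreduce, we must charge this family twice, once for reducing and once for broadcasting, although a symbol need not belong to either phase. The argument must also break down as soon as the switches form a cycle.

**Overview:** We assign each node set a potential that measures the executions consistent with what the set sees. For linear schedules, the potential is subadditive on disjoint sets and supermodular on certain overlapping pairs. A coloring lemma, which is the only use of the forest hypothesis, arranges the bottleneck so that these two inequalities telescope (§4). On a cycle, a reduce symbol and a sum of broadcast symbols can travel together at about half their separate cost (§5).

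**Limitations:** We ignore latency and assume exact field arithmetic. For general forests, our upper bound covers linear schedules only. For switch graphs with cycles, we determine the optimum only on the families in §6.

## 4 Throughput Optimality for Allreduce

### 4.1 Model

A topology is a finite simple undirected graph $G=(V,E)$ with compute nodes $V_c$ and switches $V_s$, where $N=|V_c|\ge2$. Link $e$ has rational bandwidth $b_e>0$ in each direction. For $S\subseteq V$, let $n(S)=|S\cap V_c|$, and let $B(S)$ be the sum of $b_e$ over links with exactly one end in $S$.

Each compute node $t$ holds $X_t\in\mathbb F^M$ and must output $Z=\sum_tX_t$. A **schedule** is a finite sequence of transmissions, fixed in advance. Each sends one symbol of the field $\mathbb F$ across a link. Every symbol and every output is a function of the node's input, if it has one, and of the symbols it has already received. The schedule is **linear** if all these functions are linear.

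The time $T_{\rm comm}$ is the maximum, over links and directions, of the number of symbols divided by the bandwidth. The throughput is $M/T_{\rm comm}$. We study two optima.

- $C_{\rm lin}(G)$ is the supremum of the throughputs of correct linear schedules.
- For finite $\mathbb F$, $C(G)$ is the supremum of the throughputs attained by sequences of arbitrary schedules with $M\to\infty$ and error probability tending to $0$, on independent uniform inputs.

Repeating a schedule shows that $C_{\rm lin}\le C$ for finite $\mathbb F$.

### 4.2 Throughput Bottleneck Covers

For $k\ge1$, a **$k$-cover** is a multiset $\mathcal F$ of more than $k$ subsets of $V$ such that each member contains a compute node and each node lies in exactly $k$ members. It is **nested** if any two members that share a compute node are comparable under inclusion. Define

$$
R^*(G)=\min_{k,\mathcal F}\ \frac{\sum_{A\in\mathcal F}B(A)}{2(|\mathcal F|-k)}. \tag{$\star$}
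$$

For a link $e=uv$, let $d_e$ count the members that contain $u$ but not $v$. Both ends lie in $k$ members, so $d_e$ is symmetric in $u$ and $v$. Hence $\sum_AB(A)=2\sum_ed_eb_e$.

For a function $a$ on directed links, write $a^-(A)$ for its total on the links entering $A$. Deferred proofs appear in the appendix.

**Proposition 1.** *The minimum in $(\star)$ is attained by a nested cover. For any $r\in V_c$, it equals the largest $R$ for which some $a\ge0$ satisfies*

$$
a(u,v)+a(v,u)\le b_{uv}\quad(uv\in E),\qquad a^-(A)\ge R\quad(r\notin A,\ n(A)\ge1).
$$

The second condition asks for a flow of value $R$ from $r$ to each other compute node. So $R^*$ is the value of a linear program of polynomial size.

A **reduce-then-broadcast** schedule assigns each coordinate of $Z$ to one root node and consists of two separate error-free codes. The first delivers each coordinate to its root. The second takes only those values as input and delivers them to all compute nodes. Each code may be linear, or arbitrary if $\mathbb F$ is finite, and the two share the bandwidth of every link. All packings of reduce and broadcast trees are of this form.

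**Proposition 2.** *On every topology, the supremum of the throughputs of reduce-then-broadcast schedules is $R^*(G)$.*

Our main upper bounds make no assumption about phases.

**Theorem 3.** *If the switch graph $G[V_s]$ is a forest, then $C_{\rm lin}(G)=R^*(G)$ over every field.*

**Theorem 4.** *If each switch is linked to at most one other switch, then $C(G)=R^*(G)$ over every finite field.*

Overlapping sets are needed even when no two switches are adjacent. Take three pairs of GPUs. For every two pairs, add a switch with unit links to their four GPUs. The six singletons, together with each pair and its two switches, form a $2$-cover of value $12/7$. A $1$-cover with $2,3,4,5,6$ parts cuts at least $2,4,6,7,9$ links respectively, so its value is at least $7/4$.

Let $\mathrm{In}(A)$ be the number of symbols that a schedule sends into $A$. Since $\mathrm{In}(A)\le T_{\rm comm}B(A)$, the upper bound in Theorem 3 follows once we show that every nested cover satisfies

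$$
\sum_{A\in\mathcal F}\mathrm{In}(A)\ \ge\ 2(|\mathcal F|-k)M. \tag{1}
$$

### 4.3 Coloring a Cover

Fix a nested $k$-cover, and fix an order among equal members. The members containing a compute node form a chain of length $k$, which we list from largest to smallest. The predecessors of a member $A$ are the same in every chain through $A$. Its position therefore defines its **depth** $j(A)\in[k]$, and its immediate predecessor is its **parent**. Members of depth $1$ have no parent.

Let $\mu_v(A)$ count the members containing $v$ among $A$ and its descendants. It is $0$ if $v\notin A$. Otherwise it is $1+\sum_{A'}\mu_v(A')$, summed over the children of $A$. The values at depth $1$ add up to $k$.

A **coloring at $v$** gives each member a set $P_v(A)\subseteq[k]$ of size $\mu_v(A)$, subject to two rules.

- The sets of the depth-$1$ members partition $[k]$.
- The sets of the children of $A$ partition $P'_v(A)$, which is $P_v(A)$ without its least element.

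Empty parts are allowed, and $P'_v(A)$ is empty if $P_v(A)$ is. A coloring can always be chosen from the top down. By induction on depth, $P_v(A)\subseteq\{j(A),\dots,k\}$. Equality holds when $v$ is a compute node in $A$, because then $\mu_v(A)=k-j(A)+1$.

**Lemma 5.** *If $G[V_s]$ is a forest, the colorings can be chosen so that, for every link $uv$ and member $A$, one of $P_u(A)$ and $P_v(A)$ contains the other.*

Fix such colorings, and put

$$
D_i(A)=\{v:i\in P_v(A)\},\qquad D'_i(A)=\{v:i\in P'_v(A)\}.
$$

For a real function $f$ on node sets, define

$$
\Delta_f(A)=\sum_{i=j(A)}^kf(D_i(A))-\sum_{i=j(A)+1}^kf(D'_i(A)).
$$

Call two sets $S_1,S_2$ **unlinked** if no link joins $S_1\setminus S_2$ to $S_2\setminus S_1$.

**Lemma 6.**

*(a) If $f(S_1\cup S_2)\le f(S_1)+f(S_2)$ for all disjoint pairs, then $\sum_A\Delta_f(A)\ge kf(V)$.*

*(b) If $f(S_1)+f(S_2)\le f(S_1\cup S_2)+f(S_1\cap S_2)$ for all unlinked pairs, then $\Delta_f(A)\le f(A)$ for every member $A$.*

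### 4.4 The Potential of a Schedule

A **view** of a node consists of its input and all symbols on its links, where the symbols it sends obey the schedule. A **local run** on $S$ gives each node of $S$ a view, with agreement on every link inside $S$. The inputs in $S$ and the symbols entering $S$ can be chosen freely, and they determine the local run by induction along the schedule. A local run need not extend to the whole network.

For a correct linear schedule, let $\Gamma(S)$ be the vector space of local runs in which every compute node of $S$ outputs $0$. Let $\Gamma_0(S)$ be the subspace in which all symbols entering or leaving $S$ are also $0$. Set

$$
\Psi(S)=\dim\Gamma(S)+\dim\Gamma_0(S).
$$

**Lemma 7.** *The function $\Psi$ satisfies the hypotheses of both parts of Lemma 6. Moreover, $\Psi(V)=2(N-1)M$, and $\Psi(A)\le\mathrm{In}(A)+2(n(A)-1)M$ whenever $n(A)\ge1$.*

Since $\sum_An(A)=kN$, Lemmas 6 and 7 give

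$$
2k(N-1)M\le\sum_A\Delta_\Psi(A)\le\sum_A\mathrm{In}(A)+2(kN-|\mathcal F|)M.
$$

This is (1). With Propositions 1 and 2, it proves Theorem 3.

For an arbitrary schedule, entropy replaces dimension. Use logarithms to base $|\mathbb F|$. Let $K_S$ be the views in $S$ during a real execution on uniform inputs, and let $Y_S$ be the symbols entering or leaving $S$. Set

$$
\Phi(S)=H(K_S\mid Z)+H(K_S\mid Y_S,Z).
$$

**Lemma 8.** *The function $\Phi$ satisfies the hypothesis of Lemma 6(a), and $\Phi(V)=2(N-1)M$. If each switch has at most one switch neighbor and the error probability is $\varepsilon$, then every member satisfies*

$$
\Delta_\Phi(A)\le\mathrm{In}(A)+2(n(A)-1)M+(k+1)(1+\varepsilon M).
$$

The same calculation now gives (1) with a loss of $|\mathcal F|(k+1)(1+\varepsilon M)$. For a fixed optimal cover this loss is $o(M)$, which proves Theorem 4.

### 4.5 Switches That Only Forward

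Suppose that some switches only forward. Symbols then travel between the remaining nodes along fixed paths whose interior nodes are forwarding switches. Join two remaining nodes by a **logical link** if such a path exists, counting a direct link as a path.

**Corollary 9.** *If the computing switches induce a forest of logical links, the optimal linear throughput is the maximum of $R^*$ over all logical bandwidths that can be routed simultaneously along such paths. If each computing switch has at most one computing switch as a logical neighbor, the same holds for arbitrary schedules over a finite field.*

The second case includes clusters with one computing switch per box, linked only to GPUs, and any forwarding fabric between the GPUs.

## 5 Algorithm Design

We now show how a cycle of switches saves bandwidth.

### 5.1 A Ring of Switches

For $\ell\ge3$, place switches $w_1,\dots,w_\ell$ on a ring with bandwidth $1$. Link compute node $t_i$, for $i\in[\ell]$, to every $w_j$ with $j\ne i$, with bandwidth $2$. Let $M=\ell-1$, let $\alpha_1,\dots,\alpha_{\ell-1}$ be the coordinate functions on $\mathbb F^M$, and let $\alpha_\ell=0$. Indices are cyclic.

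1. Each $t_i$ sends $(\alpha_j-\alpha_i)(X_i)$ to each neighbor $w_j$. The missing term $i=j$ would be zero. By adding what it receives, $w_j$ therefore obtains
$$e_j=\alpha_j(Z)-c,\qquad c=\sum_i\alpha_i(X_i).$$
2. Each $w_j$ sends $e_j$ to $w_{j+1}$.
3. Each $w_j$ sends $e_j-e_{j-1}=(\alpha_j-\alpha_{j-1})(Z)$ to its compute nodes.

The $\ell$ differences add up to zero, and each compute node receives all but one. It thus knows all of them and recovers $Z$. Running the schedule once in each direction of the ring takes time $1$ and gives throughput $2(\ell-1)$.

The unwanted term $c$ is the same at every switch. One symbol per ring link removes it everywhere.

### 5.2 Sharing Cycles in Any Topology

A **headed cycle** $(O,w)$ is a cycle $O$ of $G$ with a chosen node $w$. Suppose the broadcast code needs $w$ to learn the sum of one symbol from each other node of $O$. The reversed code, which reduces, then needs $w$ to give a single symbol $c$ to all those nodes.

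Both tasks fit into one trip around $O$. The head sends $c$, each node adds its symbol and passes the result on, and the head subtracts $c$ at the end. The head gets its sum exactly. The other nodes get $c$ plus an error that depends only on broadcast data. We arrange for that data to come from an earlier chunk, so every compute node can remove the effect of the error afterwards.

**Theorem 10.** *Let $x(v)$, $a(u,v)$ and $y(O,w)$ be nonnegative rationals on nodes, directed links and headed cycles, and let $R=x(V)$. Suppose that*

$$
a(u,v)+a(v,u)+\tfrac12\sum_{(O,w):\,uv\in E(O)}y(O,w)\le b_{uv}\qquad(uv\in E), \tag{2}
$$

$$
x(A)+a^-(A)+\sum_{(O,w):\,w\in A,\ V(O)\not\subseteq A}y(O,w)\ge R\qquad(n(A)\ge1). \tag{3}
$$

*Then $C_{\rm lin}(G)\ge R$ over every field. If $y=0$, reduce-then-broadcast schedules approach $R$.*

## 6 Evaluation

We evaluate these schedules analytically. Both results hold over every field. The first shows that Theorem 3 extends to no other switch graph.

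**Theorem 11.** *Every finite simple graph with a cycle is the switch graph of a topology $G$ with $C_{\rm lin}(G)>R^*(G)$.*

For a larger gain, define $G_N$ as follows. It has compute nodes $t_1,\dots,t_N$ and a switch $w_{ij}$ for each unordered pair. Switch $w_{ij}$ has links of bandwidth $2N$ to $t_i$ and $t_j$. Two switches that share an index have a link of bandwidth $3$.

**Theorem 12.** *For $N\ge3$,*

$$
C_{\rm lin}(G_N)=2N(N-1)\ \ge\ \frac{8(N-1)}{7N-6}\,R^*(G_N).
$$

*Over a finite field, $C(G_N)$ also equals $2N(N-1)$.*

No topology has a gain above $2$. Let $\lambda$ be the least $B(S)$ over sets that separate two compute nodes. With all inputs fixed except one outside $S$, the symbols entering $S$ must determine that input. So $C_{\rm lin}\le\lambda$ by rank, and $C\le\lambda$ by Fano's inequality. Taking $a(u,v)=b_{uv}/2$ in Proposition 1 gives $R^*\ge\lambda/2$.

## 7 Concluding Remarks

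On full-duplex fabrics whose switches form a forest, linear allreduce is exactly as fast as multicast. Any cycle of switches can break this equality, because the two phases can share its links. Three questions remain open: whether Theorem 3 holds for nonlinear schedules on all forests, what the optimum is on general switch graphs, and where the largest gain lies between $8/7$ and $2$.

## Appendix: Proofs

### Proof of Proposition 1

Let $(a,R)$ be feasible and let $\mathcal F$ be a $k$-cover. Exactly $|\mathcal F|-k$ members avoid $r$, so

$$
(|\mathcal F|-k)R\le\sum_Aa^-(A)\le\sum_ed_eb_e.
$$

Thus the value of every cover is at least the optimum $R_0$ of the program.

By linear programming duality, there are rational weights $z_A\ge0$ of total $1$ on the constrained sets, and lengths $\ell_e$ with $\sum_eb_e\ell_e=R_0$, with the following property. In either direction, link $e$ enters sets of total weight at most $\ell_e$. Multiplying the weights by a common denominator $q$ gives a multiset of $q$ sets.

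Let $m(v)$ count those containing $v$, and let $k=\max_vm(v)$. Add the $k$ sets $\{v:m(v)<i\}$ for $i\in[k]$. They all contain $r$, and the result is a $k$-cover with $q+k$ members. If $m(u)\le m(v)$, no added set contains $v$ but not $u$. Hence $d_{uv}\le q\ell_{uv}$, and the cover has value at most $R_0$.

If two incomparable members share a compute node, replace them by their union and intersection. The result is a $k$-cover of the same size. Its value does not increase, because $B$ is submodular. The sum $\sum_A|A|^2$ strictly increases, so the process ends at a nested cover. ∎

### Proof of Proposition 2

Let $x(A)$ count the coordinates rooted in a member $A$ of a $k$-cover. With those coordinates fixed, the broadcast symbols entering $A$ determine the other $M-x(A)$ coordinates. By rank or by counting, there are at least $M-x(A)$ such symbols.

Now fix all inputs except that of one compute node in $A$. The reduce symbols leaving $A$ determine the $M-x(A)$ coordinates rooted outside $A$, so there are at least that many of them.

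Sum both bounds over the cover and use $\sum_Ax(A)=kM$. Each symbol on link $e$ is counted $d_e$ times, and $e$ carries at most $2b_eT_{\rm comm}$ symbols. Therefore

$$
2(|\mathcal F|-k)M\le2T_{\rm comm}\sum_ed_eb_e=T_{\rm comm}\sum_AB(A).
$$

So the throughput is at most $R^*$. For the converse, apply Theorem 10 with $y=0$, a rational optimal $a$ from Proposition 1, and $x$ equal to $R^*$ at $r$ and zero elsewhere. ∎

### Proof of Lemma 5

At a compute node $t$, the set $P_t(A)$ is empty or equals $\{j(A),\dots,k\}$. It is therefore comparable with every possible $P_v(A)$, and only links between switches matter.

Root each tree of $G[V_s]$ and color its root arbitrarily. It suffices to show that, given a coloring at $u$, any node $v$ has a coloring comparable with it on every member. We can then proceed from each root to the leaves.

First choose, from the deepest members upward, sets $J(A)\subseteq P_u(A)$ of size

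$$
\nu(A)=\min\{\mu_u(A),\mu_v(A)\}.
$$

If $\nu(A)=0$, then $\nu$ also vanishes on the children of $A$, and we take $J(A)=\emptyset$. Otherwise we require $J(A)$ to contain $\min P_u(A)$ and the sets $J(A')$ of all children. This is possible because both $u$ and $v$ lie in $A$, which gives

$$
1+\sum_{A'}\nu(A')\le\nu(A).
$$

Next choose the coloring at $v$ from the top down, maintaining $J(A)\subseteq P_v(A)$. At depth $1$, the sets $J(A)$ are disjoint and have sizes at most $\mu_v(A)$. They extend to a partition of $[k]$ with the required sizes.

Suppose $P_v(A)\supseteq J(A)$ has been chosen. The children's sets $J(A')$ are disjoint and lie in $J(A)$. If any of them is nonempty, then $P_v(A)$ contains $\min P_u(A)$, which is smaller than all their elements. So they all lie in $P'_v(A)$, and they extend to a partition of $P'_v(A)$ with sizes $\mu_v(A')$.

Finally, $P_u(A)\cap P_v(A)$ contains $J(A)$, which is as large as the smaller of the two sets. They are therefore comparable. ∎

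### Proof of Lemma 6

(a) For each $i\in[k]$, the sets $D_i(A)$ of the depth-$1$ members partition $V$. For each member $A$ and each $i>j(A)$, the sets $D_i(A')$ of its children partition $D'_i(A)$. Every pair $(A,i)$ with $i\ge j(A)$ indexes a part in exactly one of these partitions. Applying subadditivity to all of them gives

$$
kf(V)+\sum_A\sum_{i>j(A)}f(D'_i(A))\le\sum_A\sum_{i\ge j(A)}f(D_i(A)),
$$

which is the claim.

(b) Fix $A$ of depth $j$ and omit it from the notation. Let $U_i=D_j\cup\dots\cup D_i$, so that $U_k=A$. For $i>j$, a node lies in $D'_i$ exactly when it has color $i$ and some smaller color. Thus $D'_i=D_i\cap U_{i-1}$.

Suppose $u\in D_i\setminus U_{i-1}$ and $v\in U_{i-1}\setminus D_i$. Then $i\in P_u\setminus P_v$, while some smaller color lies in $P_v\setminus P_u$. By Lemma 5, $uv$ is not a link. So $D_i$ and $U_{i-1}$ are unlinked, and

$$
f(D_i)-f(D'_i)\le f(U_i)-f(U_{i-1}).
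$$

Sum over $i>j$ and add $f(D_j)=f(U_j)$. ∎

### Proof of Lemma 7

**Values.** Local runs on $V$ are real executions. So $\Gamma(V)=\Gamma_0(V)$ is the space of inputs with sum zero, and $\Psi(V)=2(N-1)M$.

Extension by zero identifies $\Gamma_0(S)$ with the elements of $\Gamma(V)$ whose views vanish outside $S$. These have inputs supported in $S$ with sum zero. Hence $\dim\Gamma_0(A)\le(n(A)-1)M$ when $n(A)\ge1$.

All local runs on $A$ form a space of dimension $\mathrm{In}(A)+n(A)M$. The output of one compute node maps this space onto $\mathbb F^M$, because real executions already give every output. The space $\Gamma(A)$ lies in the kernel, so $\dim\Gamma(A)\le\mathrm{In}(A)+(n(A)-1)M$.

**Disjoint pairs.** Let $W_i$ be the image of $\Gamma(S_i)$ under the map that reads the symbols on the links between $S_1$ and $S_2$. The space $\Gamma(S_1\cup S_2)$ consists of the pairs with equal readings. Therefore

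$$
\dim\Gamma(S_1\cup S_2)=\dim\Gamma(S_1)+\dim\Gamma(S_2)-\dim(W_1+W_2).
$$

On $\Gamma_0(S_1\cup S_2)$, the same map has image in $W_1\cap W_2$ and kernel $\Gamma_0(S_1)\oplus\Gamma_0(S_2)$. Therefore

$$
\dim\Gamma_0(S_1\cup S_2)\le\dim\Gamma_0(S_1)+\dim\Gamma_0(S_2)+\dim(W_1\cap W_2).
$$

Adding the two relations gives subadditivity.

**Unlinked pairs.** Every link inside $S_1\cup S_2$ lies inside $S_1$ or inside $S_2$. So $\Gamma(S_1\cup S_2)$ is the kernel of the map

$$
\Gamma(S_1)\oplus\Gamma(S_2)\to\Gamma(S_1\cap S_2)
$$

that subtracts the two restrictions. This gives the required inequality for $\dim\Gamma$.

As subspaces of $\Gamma(V)$, we have $\Gamma_0(S_1)\cap\Gamma_0(S_2)=\Gamma_0(S_1\cap S_2)$ and $\Gamma_0(S_1)+\Gamma_0(S_2)\subseteq\Gamma_0(S_1\cup S_2)$. This gives it for $\dim\Gamma_0$. ∎

### Proof of Lemma 8

Write $h(S)=H(K_S\mid Z)$ and $g(S)=H(K_S\mid Y_S,Z)$, so that $\Phi=h+g$. Both equal $(N-1)M$ at $S=V$. Put $\eta=1+\varepsilon M$. Fano's inequality gives $H(Z\mid K_t)\le\eta$ at every compute node.

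**Disjoint pairs.** Let $W$ be the symbols exchanged between $S_1$ and $S_2$. Both sides see $W$, so

$$
h(S_1\cup S_2)+H(W\mid Z)\le h(S_1)+h(S_2).
$$

The pair $(Y_{S_1\cup S_2},W)$ determines $Y_{S_1}$ and $Y_{S_2}$, so

$$
g(S_1\cup S_2)\le H(W\mid Z)+g(S_1)+g(S_2).
$$

Adding gives subadditivity of $\Phi$.

**The term $\Delta_g$.** Let $\rho(S)=H(K_V\mid K_{V\setminus S},Z)$. This function is supermodular because entropy is submodular. The inputs determine $K_V$, so $\rho(A)\le(n(A)-1)M$.

The inputs that produce a given value of $Y_S$ form a product set across $S$ and $V\setminus S$, since each side can check its own outgoing symbols. Hence $K_S$ and $K_{V\setminus S}$ are independent given $Y_S$. For $n(S)\ge1$, it follows that

$$
0\le g(S)-\rho(S)=I(K_S;K_{V\setminus S}\mid Y_S,Z)\le H(Z\mid K_S)\le\eta.
$$

Every set in the definition of $\Delta_g(A)$ contains $T=A\cap V_c$. Applying Lemma 6(b) to $\rho$ gives

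$$
\Delta_g(A)\le\rho(A)+k\eta\le(n(A)-1)M+k\eta. \tag{4}
$$

**The term $\Delta_h$.** Let $A$ have depth $j$. Abbreviate $D_i=D_i(A)$, and set $E_j=T$ and $E_i=D'_i(A)$ for $i>j$. Let $Q$ range over the components of $G[A\cap V_s]$. Since $T\subseteq E_i\subseteq D_i$,

$$
\begin{aligned}
\Delta_h(A)&=h(T)+\sum_{i=j}^kH(K_{D_i}\mid K_{E_i},Z)\\
&\le h(T)+\sum_Q\sum_{i=j}^kH(K_{Q\cap D_i}\mid K_{Q\cap E_i},K_T,Z).
\end{aligned}
$$

We claim that the inner sum equals $H(K_Q\mid K_T,Z)$. A switch $v\in A$ lies in $D_i\setminus E_i$ exactly for $i=\min P_v(A)$. The claim is immediate if $Q$ has one node, or two nodes with the same least color. Otherwise $Q=\{u,v\}$ with $\min P_v(A)<\min P_u(A)=i$. Lemma 5 then forces $P_u(A)\subseteq P_v(A)$, so $v\in E_i$, and the claim is the chain rule. Thus

$$
\Delta_h(A)\le h(T)+\sum_QH(K_Q\mid K_T,Z). \tag{5}
$$

Sample $(Z,K_T)$ from its true distribution. Then sample each $K_Q$ independently from its true conditional distribution given $(Z,K_T)$. Call the resulting views $\widehat K$. The right side of (5) is $H(\widehat K\mid Z)$.

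Every link inside $A$ lies inside $T$ or inside some $T\cup Q$, so $\widehat K$ is a local run on $A$. There are $|\mathbb F|^{\mathrm{In}(A)+n(A)M}$ local runs. Consequently,

$$
\Delta_h(A)\le H(\widehat K)+H(Z\mid\widehat K)-H(Z)\le\mathrm{In}(A)+(n(A)-1)M+\eta.
$$

Adding (4) completes the proof. ∎

### Proof of Corollary 9

Given a schedule, let $b'_{uv}$ be the number of symbols exchanged between $u$ and $v$, in both directions, divided by $2T_{\rm comm}$. The schedule's paths route these bandwidths simultaneously, because each physical link carries at most $2b_eT_{\rm comm}$ symbols.

In the logical topology, every cover satisfies $\sum_A\mathrm{In}(A)=2T_{\rm comm}\sum_ed_eb'_e$. So (1), or its version with an $o(M)$ loss, bounds the throughput by the value of every nested cover under $b'$. In the linear case, take an optimal cover. For a sequence of arbitrary schedules, first pass to a subsequence on which $b'$ converges, and take a cover that is optimal for the limit.

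Conversely, Proposition 1 and the routing constraints form one rational linear program. Apply Proposition 2 to a rational optimal solution, and divide each logical link's symbols among its paths in proportion to their flow. ∎

### Proof of Theorem 10

Assume $R>0$. By rescaling time, assume that $x$, $a$ and $y$ are integers. If $\mathbb F$ is finite, we may work over a large finite extension, since a linear schedule over the extension is an $\mathbb F$-linear schedule with the same throughput.

A **gate** has a head and one or more tails. Each tail supplies a symbol, and the head obtains their sum. One round contains $a(u,v)$ gates with tail $u$ and head $v$, and $y(O,w)$ gates with head $w$ and tails $V(O)\setminus\{w\}$.

**Step 1: a broadcast code.** Fix $L\ge1$ and use $L'=L+|V|$ rounds. Node $v$ starts with $Lx(v)$ coordinates of a vector $\sigma\in\mathbb F^{LR}$. Form an acyclic network with:

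- nodes $v_0,\dots,v_{L'}$ for each $v$, joined in order by arcs of capacity $LR$;
- a source with an arc of capacity $Lx(v)$ to each $v_0$;
- for each gate of round $j$, a node with an arc of capacity $LR$ from $u_{j-1}$ for each tail $u$, and a unit arc to $w_j$, where $w$ is the head.

We claim that every cut separating the source from $t_{L'}$, for $t\in V_c$, has capacity at least $LR$. We may assume that it contains none of the arcs assigned capacity $LR$. Let $A_j$ be the set of $v$ with $v_j$ on the sink side. Then $A_0\supseteq\dots\supseteq A_{L'}\ni t$, so $A_{j-1}=A_j$ in at least $L$ rounds.

In such a round, every gate with its head in $A_j$ and a tail outside contributes its unit arc to the cut. By (3), there are at least $R-x(A_j)\ge R-x(A_0)$ such gates. The source arcs contribute $Lx(A_0)$, which proves the claim.

We now use the argument of [10]. Split the arcs into unit arcs, and treat the local coding coefficients as variables. For each sink, $LR$ arc-disjoint paths show that its transfer matrix has a maximal minor that is a nonzero polynomial. Over an infinite or sufficiently large field, some choice of coefficients makes all $N$ minors nonzero.

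We obtain a sequence of gates $g_1,\dots,g_m$ after which every compute node can decode $\sigma$. Each tail's symbol is a linear function of its coordinates of $\sigma$ and of the sums it received earlier.

**Step 2: a reduce code.** Transpose this linear circuit. The gates now run in the order $g_m,\dots,g_1$. At each gate, the head computes one symbol and every tail receives it.

Each transfer coefficient is a sum, over paths, of products of local coefficients. Reversing the paths therefore transposes the overall map. The original map is $\sigma\mapsto(\sigma,\dots,\sigma)$. The new one is $(X_t)_t\mapsto\sum_tX_t$, with each coordinate delivered to the node that held it in Step 1.

**Step 3: running a gate of both codes.** A gate with one tail uses one symbol in each direction of its link.

For a cycle gate, list the cycle as $w,u_1,\dots,u_{\ell-1}$, in either direction. Let $c$ be the head's reduce symbol and $z_i$ the broadcast symbol of $u_i$. The head sends $c$ to $u_1$, and each $u_i$ adds $z_i$ and passes the result on. The head receives $c+\sum_iz_i$ and subtracts $c$. Node $u_i$ uses the value it received, $c+z_1+\dots+z_{i-1}$, in place of $c$. Each link of the cycle carries one symbol.

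**Step 4: pipelining.** Split the inputs into an even number $p$ of chunks of length $LR$, with sums $Z_1,\dots,Z_p$. In stage $\tau=1-m,\dots,p+m$, run every gate $g_i$ as in Step 3, for the reduce code on chunk $\tau+i$ and the broadcast code on chunk $\tau-i$. Use zero symbols for chunks outside $[p]$.

Chunk $\beta$ is reduced in stages $\beta-m,\dots,\beta-1$, in the required gate order. Let $\sigma_\beta$ be the vector this leaves at the roots. It is broadcast in stages $\beta+1,\dots,\beta+m$. Every symbol is thus available when it is needed.

The broadcast code runs exactly, so every compute node learns every $\sigma_\beta$. The error added to chunk $\beta$ at gate $g_i$ is a fixed linear function of $\sigma_{\beta-2i}$. By linearity,

$$
\sigma_\beta=Z_\beta+\sum_{i=1}^m\Lambda_{\beta,i}\,\sigma_{\beta-2i},
$$

where $\sigma_\beta=0$ for $\beta\le0$ and the matrices $\Lambda_{\beta,i}$ depend only on the schedule. Each compute node recovers every $Z_\beta$ by subtraction.

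Reverse the direction of all cycles in alternate stages. By (2), each direction of link $e$ carries at most $(p+2m)L'b_e$ symbols. The throughput is therefore at least

$$
\frac{p}{p+2m}\cdot\frac{L}{L+|V|}\cdot R.
$$

Let $p\to\infty$ and then $L\to\infty$. If $y=0$, the two codes never interact, and the schedule is reduce-then-broadcast. ∎

### Proof of Theorem 11

Choose a cycle $w_1,\dots,w_\ell$ in the given graph, and attach compute nodes and bandwidths as in §5.1. Give the remaining links positive rational bandwidths with total at most $\epsilon$. The schedule of §5.1 and the cut bound of §6 give $C_{\rm lin}=2(\ell-1)$.

For each $i$, take $\ell-2$ copies of $\{t_i\}$ and one copy of $\{t_i\}\cup\{w_j:j\ne i\}$. Put every switch outside the cycle in the same members as $w_1$. This is a cover with $k=\ell-1$ and $|\mathcal F|-k=(\ell-1)^2$.

Links at compute nodes have $d_e=\ell-2$, ring links have $d_e=1$, and all other links have $d_e\le\ell-1$. Hence

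$$
R^*\le\frac{2\ell(\ell-1)(\ell-2)+\ell+(\ell-1)\epsilon}{(\ell-1)^2}
=2(\ell-1)-\frac{\ell-2-(\ell-1)\epsilon}{(\ell-1)^2}.
$$

This is less than $2(\ell-1)$ when $\epsilon<1/2$. For a triangle with no other links, the two values are $15/4$ and $4$. ∎

### Proof of Theorem 12

Apply Theorem 10 with $x(w_{ij})=4$ and $a(w_{ij},t_i)=a(w_{ij},t_j)=2N$. Set $y=2$ on each triangle $w_{ij}w_{il}w_{jl}$ with each of its three heads. All other values are zero, so $R=2N(N-1)$. Each link between switches lies in exactly one of these triangles and has load $\frac12\cdot3\cdot2=3$. Thus (2) holds.

To check (3), let $t_i\in A$. Regard the switches in $A$ as the edges of a graph on $[N]$. Suppose this graph has $d$ edges at $i$, $s$ other edges, and $\theta$ triangles. The left side of (3) is at least

$$
4(d+s)+2N(N-1-d)+2\big((N-2)(d+s)-3\theta\big)=R+2(Ns-3\theta).
$$

At most $s$ triangles contain $i$, and at most $s(N-3)/3$ avoid it. So $3\theta\le Ns$, and (3) holds. Since $B(\{t_i\})=R$, the cut bound of §6 shows that $C_{\rm lin}=R$, and that $C=R$ over a finite field.

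The sets $\{t_i\}$ and $\{t_i\}\cup\{w_{ij}:j\ne i\}$ form a $2$-cover with $2N$ members, in which every link has $d_e=1$. Therefore

$$
R^*(G_N)\le\frac{2N^2(N-1)+9\binom N3}{2(N-1)}=\frac{N(7N-6)}4.
$$

Dividing $2N(N-1)$ by this bound gives $8(N-1)/(7N-6)$. ∎
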